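# Age of Information Guarantees for Selfish Users in Multi-State Time-Varying Networks with Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller collects updates from $N$ power-constrained users, at most $M$ per slot. Each user keeps its channel states and power budget private and minimizes its own long-run average *Age of Information* (AoI). Channels are independent across users, control messages are free, and there are no payments. We ask how much freshness a user can be guaranteed whatever the others do. We first show that limiting every user to a fraction $M/N$ of the slots raises the relaxed optimum by a factor of at most $9/8$ under i.i.d. fading, and at most $5\sqrt5-10\approx1.18$ under ergodic finite-state Markov fading. Next we add quotas and a statistical audit to random truncation. The resulting mechanism knows only $N$ and $M$, and it guarantees each user its equal-share AoI up to a factor $1+O(1/\sqrt M)$, even if all other users collude. As $M$ and $N/M$ grow, no mechanism offers guarantees with a smaller worst-case constant in either fading model. By contrast, plain random truncation has approximate equilibria that lose a factor arbitrarily close to $N/M$. Finally, we give a family of large networks in which every Bayesian equilibrium of every mechanism loses about one percent or more.

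## I. Introduction

Monitoring and control systems rely on fresh data from devices that share a wireless medium. A good scheduler serves a device with little power when its channel is good, and makes a device with ample power wait. This requires information that the devices hold, and each of them would prefer to be served sooner.

Freshness is commonly measured by the Age of Information [3]. Multi-user AoI scheduling has been studied for unreliable links [4], for observed channel states [5], and in large networks [6]. Tang, Wang, Song and Song [1] introduced a model with multi-state fading, individual power budgets and a hard bandwidth limit, and extended it to Markov channels in [2]. They solve one constrained problem per user, mark users as *eager* according to the solutions, and serve $M$ of the eager users at random. Recent work on weakly coupled decision processes [7] gives optimality gaps of order $1/N$ under suitable assumptions. All these results concern a central planner whose decisions are obeyed.

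Selfish behavior in AoI systems has been studied with payments or rewards [8], [9], and false channel reports have been studied for throughput objectives [10]. In repeated allocation without money, Gorokh, Banerjee and Iyer [11] proposed guarantees that hold against arbitrary opponents. For a single item, Lin, Banerjee, Fikioris and Tardos [12] guarantee half of an agent's fair-share utility and reach a fraction $1-1/e$ of it in equilibrium. The utilities in [11], [12] add up over rounds. AoI does not behave this way, since consecutive denials cost more than scattered ones.

We ask what happens to the network of [1] when the users themselves decide whether they are eager. To our knowledge, this question has not been studied. Our contributions are the following.

- Equal bandwidth shares cost a factor of at most $9/8$ in the relaxed problem under i.i.d. fading, and at most $5\sqrt5-10$ under Markov fading (Theorem 1).
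- An audited form of random truncation turns equal shares into individual guarantees under the hard bandwidth limit, with a further factor $1+O(1/\sqrt M)$ (Theorem 2). Both constants are optimal among all mechanisms for such guarantees as $M$ and $N/M$ grow (Theorem 4). Under i.i.d. fading, a simpler rule gives a factor below $2$ for all $N$ and $M$ (Theorem 3).
- Plain random truncation can lose a factor close to $N/M$ (Theorem 5). On a family of large networks, no mechanism has a Bayesian equilibrium with ratio asymptotically below $100/99$ (Theorem 6).

Several ingredients are borrowed. Quotas on reports come from Jackson and Sonnenschein [13], and replacing implausible reports by simulated ones comes from Escobar and Toikka [14]. Charging each report with the change it causes in a conditional expectation follows Athey and Segal [15] and Csóka [16]; see [17] for a related way to identify deviators. Following a virtual schedule despite denials is the idea of [18]. Our thinning rule is a form of systematic sampling [19]. No theorem from these works is used in the proofs.

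Section II describes the model. Section III treats a single user and equal shares. Section IV presents the mechanisms, Section V gives the lower bounds, and Section VI concludes.

*Notations:* We write $y^+=\max\{y,0\}$, and for integers $N>M\ge1$,
$$a=\frac NM,\qquad \theta=\frac MN,\qquad \delta_M=\frac{1+\sqrt{M+1}}{M}.$$

## II. System Model and Problem Formulation

### A. Network Model

Time is slotted. The channel state $q_n(t)$ of user $n$ is a stationary, irreducible, aperiodic Markov chain on a finite set, and different users have independent channels. We call this *Markov fading*. It includes *i.i.d. fading*, the model of [1].

Let $u_n(t)=1$ if user $n$ transmits in slot $t$, and $u_n(t)=0$ otherwise. A transmission always succeeds and uses energy $\omega_n(q_n(t))>0$. The bandwidth constraint is $\sum_nu_n(t)\le M$ in every slot. User $n$ has a power budget $\mathcal E_n>0$. Its channel law, energy levels and budget form its *type*.

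### B. Age of Information

The age starts at $x_n(1)=1$. It resets to $x_n(t+1)=1$ if $u_n(t)=1$, and otherwise $x_n(t+1)=x_n(t)+1$. Define the average age, rate and power by
$$(A_n^T,r_n^T,e_n^T)=\frac1T\,\mathbb E\sum_{t=1}^T\big(x_n(t),\ u_n(t),\ u_n(t)\omega_n(q_n(t))\big).$$
The AoI of user $n$ is $J_n=\limsup_TA_n^T$, and the network AoI is $J=\frac1N\sum_nJ_n$. The power constraint is $\limsup_Te_n^T\le\mathcal E_n$.

### C. Problem Formulation

**Problem 1 (Centralized AoI).** Find the infimum $J^*$ of $J$ over non-anticipative policies that know all types, observe all channels, and meet the bandwidth and power constraints.

This is the problem of [1], [2], and it serves as our benchmark.

A *mechanism* observes neither types nor channels. In each slot, every user sees its own channel state, and all users then send messages simultaneously. The controller grants the slot to at most $M$ users, each of which may transmit or decline. Messages use no power or bandwidth. Messages, grants and transmissions become public after the slot. A user's *strategy* may depend on its type, its own channel history, the public history and private coins.

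**Definition 1.** A strategy *guarantees* AoI $\gamma$ to user $n$ if it meets that user's power constraint and gives $J_n\le\gamma$, whatever the types and behavior of the other users. The others may know this strategy, pool their information and ignore their budgets. They do not see the channel or coins of user $n$. Let $G_n$ be the infimum of the guaranteed values, and let $G=\frac1N\sum_nG_n$.

**Problem 2 (Guaranteed AoI).** Design a mechanism that minimizes the worst case of $G/J^*$ over the users' types.

An *$\varepsilon$-equilibrium* is a profile of strategies that meets all power constraints and in which no user can lower its AoI by more than $\varepsilon$ through a unilateral deviation that meets its own constraint. An *equilibrium* is the case $\varepsilon=0$. Every equilibrium satisfies $J_n\le G_n$, and hence $J\le G$.

When types are random, a *Bayesian equilibrium* imposes the same conditions on each type of each user, with expectations also taken over the others' types. In that case $J$ is also averaged over each user's own type.

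## III. Equal Shares by User-Level Decomposition

### A. The Single-User Region

A *cyclic schedule* of period $T$ is a randomized causal rule that chooses a user's transmissions in $T$ slots from its channel states in those slots, and always transmits in the last one. The rule is repeated with fresh coins. Its *triple* $(A,r,e)$ is its expected average age, rate and power over a period. Let $\mathcal K_n$ be the closure of the set of such triples for user $n$.

**Lemma 1.**

1. The set $\mathcal K_n$ is convex, and its points satisfy $A\ge\frac12(1+1/r)$.
2. Under any policy, or any mechanism and strategies, every finite limit point of $(A_n^T,r_n^T,e_n^T)$ lies in $\mathcal K_n$.
3. Every point of $\mathcal K_n$ with $r\le r_0$ and $e\le\mathcal E_n$ is a limit of cyclic triples with $r<r_0$ and $e<\mathcal E_n$.

*Proof.* The channel is stationary, so concatenating schedules averages their triples. This gives convexity. If a period has $\nu$ transmissions with gaps $X_1,\dots,X_\nu$, its ages sum to $\sum_iX_i(X_i+1)/2\ge T/2+T^2/(2\nu)$. Jensen's inequality completes part 1.

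For part 2, user $n$ can simulate the rest of the network with its own coins, because channels are independent. Run this simulation for $T$ slots and force a transmission in the last one. The result is a cyclic schedule whose triple is within $O(1/T)$ of $(A_n^T,r_n^T,e_n^T)$.

For part 3, mix the point with a small weight of a schedule that transmits sufficiently rarely. The mixture satisfies both inequalities strictly, and so do nearby cyclic triples. ∎

The best AoI of user $n$ at rate at most $r$, and the relaxed optimum, are
$$f_n(r)=\inf\{A:(A,r',e)\in\mathcal K_n,\ r'\le r,\ e\le\mathcal E_n\},$$
$$J_R=\inf\Big\{\frac1N\sum_nf_n(r_n):\ r_n>0,\ \sum_nr_n\le M\Big\}.$$
On $r>0$, the function $f_n$ is finite, convex and non-increasing, and therefore continuous.

### B. The Cost of Random Truncation

Under *random truncation*, each user sends one bit per slot to say whether it is eager. If at most $M$ users are eager, all are granted. Otherwise a uniformly random subset of $M$ eager users is granted. We also call an eager bit a *request*.

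**Lemma 2.** Fix a window of slots, and a user that has age $1$ at its start, makes requests in a fixed set of slots, and transmits when granted. Suppose that the other users' request sequences are independent of each other and of the truncation draws. Suppose also that user $m$ requests with probability at most $p_m$ in every slot, where $\sum_mp_m\le M$. Then the expected sum of the user's ages is at most $1+\delta_M$ times the sum obtained when all its requests are granted.

*Proof.* The requests divide the window into consecutive gaps $X_0,\dots,X_k$. The ages sum to
$$\sum_i\frac{X_i(X_i+1)}2+\sum_{i<l}X_iX_l\,\mathbf 1\{\text{requests }i+1,\dots,l\text{ are denied}\}.$$
The first term is the sum when all requests are granted.

Condition on the others' requests. Denials are then independent across slots, and a request that meets $y$ others is denied with probability $d(y)=(1-M/(y+1))^+$. In every slot, the number of other requests is stochastically dominated by a sum $Y$ of independent Bernoulli$(p_m)$ variables. By the AM–GM inequality, any $\nu$ given requests are all denied with probability at most $c_\nu=\mathbb E\,d(Y)^\nu$.

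Let $Z=Y-\mathbb EY$. Since $\mathbb EY\le M$ and $\mathbb EZ^2\le M$,
$$\sum_{\nu\ge1}c_\nu=\frac{\mathbb E(Y+1-M)^+}M\le\frac{\mathbb E(Z+1)^+}M=\frac{1+\mathbb E|Z+1|}{2M}\le\frac{\delta_M}2 .$$
As $X_iX_l\le(X_i^2+X_l^2)/2$, the second term has expectation at most $\frac12\delta_M\sum_iX_i^2$. ∎

**Corollary 1.** $J_R\le J^*\le(1+\delta_M)J_R$.

*Proof.* For the first inequality, apply Lemma 1(2) along a subsequence on which all users' triples converge.

For the second, use Lemma 1(3) to choose power-feasible cyclic schedules with $\sum_nr_n\le M$ and average age close to $J_R$. Each user waits an independent uniform time shorter than its period. It then makes the requests of its schedule, ignoring denials. User $n$ requests with probability at most $r_n$ in every slot, so Lemma 2 applies. Denials only reduce power. ∎

### C. The Cost of Equal Shares

Set
$$R=\begin{cases}9/8&\text{under i.i.d. fading},\\ 5\sqrt5-10&\text{under Markov fading}.\end{cases}$$

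**Theorem 1.** For all $N>M$ and all types,
$$\frac1N\sum_nf_n(\theta)\le R\,J_R.$$

*Proof.* The full proof is in Appendix A. The idea is that a user who leaves part of its share unused has a large AoI in the optimum. That AoI pays for slowing down the users who exceed their shares. Under i.i.d. fading, we slow a user down by inserting idle slots. Under Markov fading, idle slots can make it miss the good states, so we delete transmissions instead. ∎

## IV. Multi-User Scheduling with Selfish Users

### A. Audited Truncation

Quotas alone do not protect a user. The others can synchronize their requests, or aim them at the slots where a denial does the most harm. The following mechanism therefore keeps a counter $S_{nm}$ of the harm that user $m$ has done to user $n$. A further counter $S_{0m}$ records the excess requests of user $m$. All counters start at zero.

Let $b=\lceil N/M\rceil$. Frame $j=1,2,\dots$ consists of $b$ reserved slots followed by $L_j=\lceil j^{1/8}\rceil$ contention slots.

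1. **Declaration.** Every user is granted one reserved slot. In the last reserved slot, user $m$ declares a distribution $P_m$ on request sequences in $\{0,1\}^{L_j}$. Every coordinate must have mean at most $\theta$. An invalid declaration is replaced by the point mass at the zero sequence.

2. **Suspension.** User $m$ is *suspended* in frame $j$ if $S_{nm}(j-1)>j$ for some $n\in\{0,\dots,N\}$. Otherwise it is *active*.

3. **Truncation.** In each contention slot, every active user sends a bit. A bit with conditional probability zero under $P_m$ is flipped. For a suspended user, the controller draws the bit from $P_m$, conditional on that user's earlier bits. The controller then draws a uniformly random order of the users and *selects* the first $M$ eager users, or all of them if there are fewer. Selected active users are granted.

4. **Audit.** The transcript $\zeta=(\zeta_1,\dots,\zeta_H)$ lists, slot by slot, the $N$ bits and then the order. Under its *reference law*, the request sequences have laws $P_m$, the orders are uniform, and all are independent.

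   Let $F_n(\zeta)$ be the sum of the ages of user $n$ over the contention slots and the next $b$ slots. This sum is computed as if the user started with age $b$ and transmitted exactly when selected.

   For each $h=0,\dots,H$, the controller completes $\zeta_1,\dots,\zeta_h$ by a fresh sample from the conditional reference law. Let $V_n^h$ be the value of $F_n$ on this completion. For an active user $m$, set
   $$D_{nm}(j)=\sum_{h:\ \zeta_h\text{ is a bit of }m}\big(V_n^h-V_n^{h-1}\big),\qquad 1\le n\le N,$$
   and let $D_{0m}(j)$ be its number of requests minus the expected number under $P_m$. For a suspended user, these increments are zero. Finally, set $S_{nm}(j)=S_{nm}(j-1)+D_{nm}(j)$.

The mechanism uses only $N$ and $M$.

**Theorem 2.** Under Markov fading, audited truncation has the following properties for every user $n$.

1. $G_n\le(1+\delta_M)f_n(\theta)$.
2. Whatever the others do, any strategy with which user $n$ meets its power constraint gives $J_n\ge f_n(\theta)$.

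*Proof.* The full proof is in Appendix B. The counters of a user who follows its declaration are martingales, so it is rarely suspended. Any user that keeps causing more harm than its declaration predicts is replaced by a simulation. ∎

Theorems 1 and 2 together give our main upper bound.

**Corollary 2.** Audited truncation satisfies
$$G\le R(1+\delta_M)J^*,$$
and every equilibrium has $J\le R(1+\delta_M)J^*$. For every $\varepsilon>0$, each user has a power-feasible strategy that no power-feasible deviation improves by a factor above $1+\delta_M+\varepsilon$, whatever the others do.

### B. A Simple Rule for Small Bandwidth

The factor $1+\delta_M$ is large when $M$ is small. Under i.i.d. fading, a rule without any audit covers this case.

Under *oldest-first truncation*, the controller keeps the users in a list. It grants the first $M$ eager users, or all of them if there are fewer, and moves them to the back. It also tells each user whether the slot was *blocked* for it, meaning that at least $M$ eager users stood ahead of it.

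**Theorem 3.** Under i.i.d. fading, oldest-first truncation satisfies $G_n\le f_n(1)+k/2$, where $k=\lfloor(N-1)/M\rfloor$. Consequently $G<2J^*$ for all $N>M$.

*Proof.* A blocked slot moves $M$ users from ahead of user $n$ to behind it, and nobody passes user $n$ until it is granted. Hence at most $k$ slots are blocked between its grants.

Take a cyclic schedule with triple $(A,r,e)$ and $e\le\mathcal E_n$. In every slot, the user computes the next step of the schedule and sends the resulting bit. If the slot turns out to be blocked, it discards that step. Blocking is independent of its current channel state and coins, so the unblocked slots carry an exact copy of the schedule. The power is at most $e$.

Each gap $X$ of the schedule becomes $X+D$ with $0\le D\le k$. Let $c=A-\frac12$. Then
$$\sum_{x=1}^{X+D}\Big(x-A-\frac k2\Big)\le\frac{X(X+1)}2-\Big(A+\frac k2\Big)X+k(X-c)^+ .$$
Bound $(X-c)^+$ by $X^2/(4c)$. Over a period of length $T$, we have $\sum X=T$ and $\mathbb E\sum X^2=2cT$, so the resulting upper bounds sum to zero in expectation. The periods are i.i.d. and the ages are bounded. The law of large numbers therefore gives $J_n\le A+k/2$.

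Lemma 1(3) now yields the bound on $G_n$. Finally, $\frac1N\sum_nf_n(1)\le J_R$, and Lemma 1(1) gives $J_R\ge(1+a)/2>k/2$. ∎

## V. Worst-Case Networks

### A. Optimality of the Constants

**Theorem 4.** Fix either fading model and $\varepsilon>0$. There is a constant $C$ with the following property. If $M\ge C$ and $N/M\ge C$, then for every mechanism some network with two user types has
$$G\ge(R-\varepsilon)J^*.$$

*Proof.* See Appendix C. ∎

Thus the optimal ratio in Problem 2 tends to exactly $9/8$ under i.i.d. fading, and to exactly $5\sqrt5-10$ under Markov fading, as $M$ and $N/M$ grow.

### B. Random Truncation without Quotas or Audit

**Lemma 3.** Fix $p\in(0,1)$. Suppose that a user has budget $1$ and that each transmission costs $1$ or $\Omega$. Suppose that in every slot, given its age, it cannot transmit at cost $1$ with probability at least $1-p$. If it meets its power constraint, then every limit point of its averages satisfies
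$$r\le p+\frac1\Omega,\qquad A\ge1+\frac{1-r}p-o(1),$$
where the error term depends only on $p$ and $\Omega$ and vanishes as $\Omega\to\infty$.

*Proof.* Expensive transmissions have rate at most $1/\Omega$, which gives the first bound. Along a further subsequence, let $y_j$ be the limiting expected fraction of slots with age above $j$. Then
$$y_0=1,\qquad y_1=1-r,\qquad y_{j+1}\ge(1-p)y_j-1/\Omega .$$
For every integer $h\ge1$, it follows that
$$A\ge\sum_{j=0}^hy_j\ge1+(1-r)\frac{1-(1-p)^h}p-\frac{h^2}\Omega.$$
Take $h=\lfloor\Omega^{1/3}\rfloor$. ∎

**Theorem 5.** For all $N>M$ and $\varepsilon>0$, there is a network with i.i.d. fading in which random truncation has an $\varepsilon$-equilibrium with $J\ge(N/M-\varepsilon)J^*$.

*Proof.* All budgets are $1$. Users $2,\dots,N$ always have cost $1$. User 1 has cost $1$ with probability $p$, and cost $\Omega$ otherwise.

Let every user always be eager. Users $2,\dots,N$ transmit whenever granted, and user 1 uses an $\varepsilon$-optimal rule for accepting grants. Against this profile, a request is granted with probability $\theta$ regardless of history. Since grants can be declined, withholding a request never helps. The profile is therefore an $\varepsilon$-equilibrium. Lemma 3, with $\theta p$ in place of $p$, gives $J_1\ge1/(\theta p)-o(1)$.

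A centralized policy can serve user 1 in all its cheap slots and serve the others in cyclic order in the remaining slots. Hence $J^*\le1/(Np)+O(1)$ as $p\to0$, uniformly in $\Omega$. Choose $p$ small and then $\Omega$ large. ∎

This does not contradict [1], where the controller decides who is eager.

### C. The Centralized Optimum Is Not an Equilibrium

The optimum can leave a user with more power *staler* than an otherwise identical user with less. The first user then gains by understating its budget.

**Theorem 6.** Let $M/N=13/20$. Let all channels be i.i.d., with cost $1$ with probability $4/5$ and cost $\Omega$ otherwise. Let the budgets be private, independent, and equal to $1$ or $\Omega$ with equal probability. For every $\varepsilon>0$, there is an $\Omega$ such that, for all large $N$, every Bayesian equilibrium of every mechanism has
$$J\ge\Big(\frac{100}{99}-\varepsilon\Big)\mathbb EJ^*.$$
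This remains true if the controller observes the channels.

*Proof.* Put $p=4/5$. Use the superscripts $-$ and $+$ for the budgets $1$ and $\Omega$. A user with budget $\Omega$ can copy the strategy for budget $1$, so $J_n^+\le J_n^-$. We may assume that all these values are finite. Pass to a subsequence on which all averages converge.

Lemma 3 gives $pJ_n^-+r_n^-\ge1+p-o(1)$. The age is at least $2$ after every slot without a transmission, so $J_n^++r_n^+\ge2$. The bandwidth constraint gives $\frac1N\sum_n(r_n^-+r_n^+)\le13/10$. Therefore
$$(1+p)J\ge\frac1N\sum_n(pJ_n^-+J_n^+)\ge\frac52-o(1),$$
where the first inequality uses $J_n^+\le J_n^-$. Thus $J\ge25/18-o(1)$ as $\Omega\to\infty$.

For the benchmark, let low-budget users transmit in every cheap slot, which gives rate $4/5$ and AoI $5/4$. Let high-budget users transmit in every second slot, which gives rate $1/2$ and AoI $3/2$. The expected total rate is $M$.

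Scaling these rate limits by a common factor in $[13/16,1]$ makes their sum at most $M$, and this factor can be chosen to tend to $1$ in probability. Continuity of $f_n$ and Corollary 1 give $\limsup_N\mathbb EJ^*\le11/8$. The ratio of $25/18$ to $11/8$ is $100/99$. ∎

## VI. Conclusions

We have determined the price of guaranteeing freshness to selfish, power-constrained users with independent channels and no payments. As $M$ and $N/M$ grow, the optimal worst-case factor is $9/8$ under i.i.d. fading and $5\sqrt5-10$ under Markov fading. Audited truncation attains both without knowing any channel law or budget.

These constants are optimal for guarantees. We have not determined the best ratio for equilibria: a mechanism that redistributes unused shares may beat $9/8$, although Theorem 6 rules out a worst-case ratio below $100/99$. For audited truncation, we prove that approximately dominant strategies exist, but not that exact equilibria do. All results concern long-run averages.

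## Appendix A: Proof of Theorem 1

It suffices to find $W\ge0$, depending only on $a$ and the fading model, such that
$$f_n(\theta)\le RA+W(r-\theta)\tag{1}$$
for every cyclic triple with $e\le\mathcal E_n$. Indeed, Lemma 1(3) then gives $f_n(\theta)\le Rf_n(r_n)+W(r_n-\theta)$ for every $r_n>0$. Averaging over $n$ with $\sum_nr_n\le N\theta$ proves the theorem.

Note that $f_n(\theta)\le A$ whenever $r\le\theta$.

### 1) I.i.d. fading

Take $W=a^2/4+a/10$. Since $a>1$, we have $\sqrt W\ge a/2+3/40$.

Suppose that $r\le\theta$. By Lemma 1(1),
$$\frac A8+Wr\ge\frac1{16}+\frac1{16r}+Wr\ge\frac1{16}+\frac{\sqrt W}2\ge\frac a4+\frac1{10}=W\theta.$$
This proves (1).

Now suppose that $r>\theta$. Put $\mu=1/r\ge1$ and $d=a-\mu>0$. The gaps of the schedule have long-run mean $\mu$ and some variance $\sigma^2$, so
$$A=\frac12+\frac{\mu^2+\sigma^2}{2\mu}.$$
After each transmission, pause the schedule for an independent number of slots in $\{\lfloor d\rfloor,\lceil d\rceil\}$ with mean $d$. The variance $v$ of a pause is at most $\min\{d,1/4\}$.

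Because the channel is i.i.d., pausing does not change the law of the states that the schedule sees. By the renewal-reward theorem, the new policy has rate $\theta$ and power at most $e$. Computing its AoI and applying Lemma 1(2) gives
$$f_n(\theta)\le\frac12+\frac{a^2+\sigma^2+v}{2a}.$$
Subtract this bound from the right side of (1). The coefficient of $\sigma^2$ is $\frac9{16\mu}-\frac1{2a}>0$. The remaining terms equal
$$\frac1{16\mu}\Big[\mu+(\mu-2d)^2+\frac{8d}5-\frac{8v\mu}a\Big].$$
With $z=\mu-2d$, the first three terms in the bracket sum to
$$\frac{9\mu}5+z^2-\frac{4z}5\ge\frac{9\mu}5-\frac4{25}\ge\frac{8\mu}5.$$
Also $v/a\le\min\{d,1/4\}/(1+d)\le1/5$. The bracket is therefore nonnegative, and (1) holds.

### 2) Markov fading

Let $\kappa=(5\sqrt5-11)/2$, so that $R=1+2\kappa$. Take $W=4\kappa a^2$ and put $\rho=r/\theta$. Since $A\ge a/(2\rho)$, inequality (1) follows from
$$f_n(\theta)\le A+a\kappa\frac{(2\rho-1)^2}\rho.\tag{2}$$
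This is clear for $\rho\le1$, so assume that $\rho>1$.

**The thinning rule.** Choose $\alpha\in[0,1/\rho)$ and put $\beta=1-\alpha\rho$. Run the schedule virtually. Give its $i$-th transmission the weight
$$g_i=\alpha+\beta\theta X_i,$$
where $X_i$ is the gap that ends at that transmission. Draw one uniform variable $U\in[0,1)$. Keep transmission $i$ exactly when the interval $\big(\sum_{l<i}g_l,\ \sum_{l\le i}g_l\big]$ meets $U+\mathbb Z$.

This rule is causal and does not increase power. Given the virtual schedule, it keeps transmission $i$ with probability at most $g_i$. Its long-run rate is therefore at most $\alpha r+\beta\theta=\theta$.

**The added age.** Condition on the virtual schedule and fix $i$. Put $z_{-1}=1$ and $z_k=z_{k-1}-g_{i-k}$. Transmissions $i-k,\dots,i$ are all deleted with probability $z_k^+$. Throughout the gap after transmission $i$, the expected excess of the real age over the virtual age is therefore
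$$\sum_{k=0}^{i-1}X_{i-k}z_k^+=\frac a\beta\,\Gamma,\qquad\Gamma=\sum_{k=0}^{i-1}(z_{k-1}-z_k-\alpha)z_k^+ .$$

If $\alpha=0$, then $\Gamma\le\int_0^1z\,dz=1/2$.

If $\alpha\ge1/3$, we claim that $\Gamma\le(1-\alpha)^2/4$. Here $z_k\le0$ for $k\ge2$, so at most two terms are nonzero, and we may assume that $z_0>0$. The first term equals
$$\frac{(1-\alpha)^2}4-\Big(z_0-\frac{1-\alpha}2\Big)^2.$$
The second is at most $\frac14\big((z_0-\alpha)^+\big)^2$. Since $\alpha\ge(1-\alpha)/2$, this is at most the square just subtracted, which proves the claim.

**The choice of $\alpha$.** By Lemma 1(2), we obtain $f_n(\theta)\le A+a\Delta$ with the following values.

| Range | $\alpha$ | $\Delta$ |
|---|---|---|
| $1<\rho\le3/2$ | $2/\rho-1$ | $(\rho-1)/\rho^2$ |
| $3/2<\rho\le7/3$ | $1/3$ | $1/(9-3\rho)$ |
| $\rho>7/3$ | $0$ | $1/2$ |

In the first range, (2) follows from
$$\max_{\rho>1}\frac{\rho-1}{\rho(2\rho-1)^2}=\kappa.$$
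Indeed, the derivative vanishes only where $4\rho^2-6\rho+1=0$, that is, at $\rho=(3+\sqrt5)/4$, and the value there is $\kappa$.

In the other two ranges, $\Delta\le\rho/3-5/18$. On $[3/2,7/3]$ this line is the chord of the convex function $1/(9-3\rho)$, and beyond $7/3$ it exceeds $1/2$. Since $\kappa>9/100$,
$$\kappa\frac{(2\rho-1)^2}\rho-\Big(\frac\rho3-\frac5{18}\Big)\ge\frac{2\rho}{75}+\frac9{100\rho}-\frac{37}{450}\ge2\sqrt{0.0024}-\frac{37}{450}>0.$$
This proves (2). ∎

## Appendix B: Proof of Theorem 2

Implied constants may depend on $N$, $M$, and the type and chosen strategy of user $n$. They do not depend on the other users. The first $k$ frames contain $\Theta(k^{9/8})$ slots. Thus a total cost of $O(k)$ is negligible, and so is an incomplete final frame.

**1) The counters.** We have $0\le F_n\le(L_j+2b)^2$, so every increment has absolute value at most
$$B_j=L_j(L_j+2b)^2=O(j^{3/8}).$$
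A counter changes in frame $j$ only if its previous value is at most $j$. By induction, on every sample path,
$$S_{lm}(k)\le k+B_k=O(k)\qquad\text{for all }l,m.\tag{3}$$

In the first $k$ frames, user $n$ transmits at most $k+\theta\sum_{j\le k}L_j+S_{0n}(k)$ times. By (3), its long-run rate is at most $\theta$. Lemma 1(2) proves part 2 of the theorem.

**2) The compliant strategy.** Fix $\varepsilon>0$. By Lemma 1(3), there is a cyclic schedule of some period $T$ with $A\le f_n(\theta)+\varepsilon$, $r<\theta$ and $e<\mathcal E_n$. Choose $\varepsilon'\in(0,\varepsilon]$ such that $(1+\varepsilon')r\le\theta$ and $(1+\varepsilon')e\le\mathcal E_n$. Choose $t_0$ so that every $t_0$-step transition probability of the channel is at most $1+\varepsilon'$ times the stationary probability of its target state.

In each frame, the user transmits in its reserved slot. It stays silent for the first $t_0+U$ contention slots, where $U$ is a fresh uniform variable on $\{0,\dots,T-1\}$. It then makes the requests of its schedule, ignoring all feedback, and transmits whenever granted. It declares the true law of this request sequence, conditional on its channel state in the last reserved slot.

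After the silent interval, the conditional law of the channel is at most $1+\varepsilon'$ times the stationary law. Averaging over $U$, each contention slot carries a request with probability at most $(1+\varepsilon')r\le\theta$. The declaration is therefore valid. The expected energy in frame $j$ is at most $(1+\varepsilon')eL_j+O(1)$, so the power constraint holds.

Let $\mathcal G_j$ contain all public and private information up to the end of the reserved slots of frame $j$. If all requests were granted, the conditional expectation of $F_n$ would be at most $(1+\varepsilon')AL_j+O(1)$. Under the reference law, the users' request sequences are independent and have marginals at most $\theta$.

Condition on the requests of user $n$, and apply Lemma 2 to the window that starts $b-1$ slots before the contention slots and ends $b$ slots after them. This gives
$$\mathbb E[V_n^0\mid\mathcal G_j]\le(1+\delta_M)(1+\varepsilon')AL_j+O(1).\tag{4}$$

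**3) Faithful entries.** Call an entry $\zeta_h$ *faithful* if it is drawn by the controller or sent by user $n$. Conditional on $\mathcal G_j$ and $\zeta_1,\dots,\zeta_{h-1}$, a faithful entry has its reference conditional law.

For the controller's entries, this holds by construction. For user $n$, the Markov property shows that its request sequence has law $P_n$ given $\mathcal G_j$. This sequence is conditionally independent of the other users' channels and of everyone else's coins. Since messages are simultaneous, the other entries preceding its bit in a slot depend on the sequence only through its earlier bits. This proves the claim.

Given $\mathcal G_j$ and $\zeta_1,\dots,\zeta_h$, the variable $V_l^h$ is an unbiased sample of the reference conditional expectation of $F_l$. Hence, for every faithful entry and every user $l$,
$$\mathbb E[V_l^h-V_l^{h-1}\mid\mathcal G_j]=0.\tag{5}$$

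**4) Suspensions of user $n$.** Its status in frame $j$ is determined by $\mathcal G_j$. By (5), the counters $S_{ln}$ with $l\ge1$ are martingales. The counter $S_{0n}$ is also a martingale, because the declaration is true. Each has second moment at most $jB_j^2=O(j^{7/4})$ before frame $j$.

By Chebyshev's inequality, user $n$ is suspended in frame $j$ with probability $O(j^{-1/4})$. Its reserved slots bound the corresponding age sum by $(L_j+2b)^2=O(j^{1/4})$. Suspensions therefore cost $O(1)$ per frame in expectation.

**5) The total age.** When user $n$ is active, its age sum over the contention slots and the next reserved slots is at most $F_n(\zeta)=V_n^H$. Telescope $V_n^H-V_n^0$ over the transcript. By (5), the controller's entries contribute zero in expectation. The remaining terms sum to $\sum_mD_{nm}(j)$.

Summing over frames and using (3) and (4), the expected total age in the first $k$ frames is at most
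$$\sum_{j\le k}\mathbb EV_n^0(j)+\sum_m\mathbb ES_{nm}(k)+O(k)\le(1+\delta_M)(1+\varepsilon')A\sum_{j\le k}L_j+O(k).$$
Thus $J_n\le(1+\delta_M)(1+\varepsilon)(f_n(\theta)+\varepsilon)$, whatever the others do. Letting $\varepsilon\to0$ proves part 1. ∎

## Appendix C: Proof of Theorem 4

**1) Guarantees cannot beat equal shares on average.** Fix a mechanism and a type $\tau$, with single-user function $f_\tau$. The guarantee $G_n(\tau)$ does not depend on the other users' types.

Give all $N$ users type $\tau$, and let each use a strategy that nearly attains its guarantee. The result is a feasible policy. By Corollary 1 and convexity,
$$\frac1N\sum_nG_n(\tau)\ge f_\tau(\theta).$$
Now take any list of $N$ types and assign them to the users uniformly at random. The expected value of $G$ is at least $\frac1N\sum_nf_n(\theta)$, so some assignment attains at least this value. The benchmark $J^*$ does not depend on the assignment. It remains to show that Theorem 1 is asymptotically tight.

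**2) The networks.** For a fixed $\rho>1$, put
$$\lambda=\frac1{2\rho-1},\qquad k=\lceil a/\rho\rceil.$$
There are $\lfloor\lambda N\rfloor$ *fast* users, and the rest are *slow*.

A slow user has constant cost $1$ and budget $1/\lceil2a\rceil$. Lemma 1(1) gives $f_n(\theta)\ge a$. Periodic transmission gives it AoI $a+O(1)$ at rate at most $\theta/2$.

Each fast type below can attain AoI $a/(2\rho)+O(1)$ at rate at most $\rho\theta$. Since $\lambda\rho+(1-\lambda)/2=1$, these rates sum to at most $M$. Corollary 1 gives
$$\frac{J^*}a\le\frac\lambda{2\rho}+1-\lambda+o(1)\tag{6}$$
as $M$ and $a$ grow.

**3) I.i.d. fading.** Take $\rho=3/2$, so that $\lambda=1/2$. A fast user has constant cost $1$ and budget $1$. It can transmit every $k$ slots, while $f_n(\theta)\ge a/2$.

The equal-share average is at least $(3/4)a$, and (6) gives $J^*\le(2/3+o(1))a$. The ratio is at least $9/8-o(1)$.

**4) Markov fading.** Let $\varphi=(1+\sqrt5)/2$. Take $\rho=\varphi^2/2$, so that $\lambda=1/\varphi$.

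A fast user has budget $1$ and channel states $1,\dots,k+1$. State $i<k$ moves to $i+1$. State $k$ moves to $1$ or $k+1$ with equal probability, and state $k+1$ moves to $1$. This chain is irreducible and aperiodic, and it returns to state $1$ after $k$ or $k+1$ slots.

State $1$ costs $1$, and state $i>1$ costs $k^2+i$. Transmitting at every visit to state $1$ gives the rate and AoI required in step 2.

Consider any cyclic schedule with $r\le\theta$ and $e\le1$. A gap $X$ between two cheap transmissions equals $k$ or $k+1$, or is at least $2k$. It therefore satisfies
$$(X-k-1)(X-2k)\ge0.$$
For any other gap, this product is at least $-k^2/4$. Such gaps occur at rate at most $2/k^2$, because each has an expensive transmission at one end. Averaging over time gives
$$2A-1\ge3k+1-2k(k+1)\theta-\frac12.$$
By Lemma 1(3), a fast user consequently has
$$f_n(\theta)\ge a\Big(\frac1{2\rho}+\frac{\rho-1}{\rho^2}\Big)-O(1).$$

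For these parameters, $\lambda/(2\rho)+1-\lambda=\lambda$ and $(\rho-1)/\rho^2=2\varphi^{-5}=5\sqrt5-11$. Comparing with (6), the ratio is at least
$$1+\frac{\rho-1}{\rho^2}-o(1)=5\sqrt5-10-o(1).$$
This completes the proof. ∎
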